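# RANK ESTIMATES OF SHIFT FOR ARBITRARY CONTINUOUS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A rank test is valid whenever the distribution $F$ of the observations is continuous. The theory of the estimates derived from such tests asks much more of $F$. Hodges and Lehmann (1963, Theorems 4–6) proved that these estimates are asymptotically normal and inherit the Pitman efficiency of the tests. They assumed that under shifts of order $N^{-1/2}$ the test statistic has a limit law whose mean is linear in the shift. For two samples of sizes $m$ and $n=N-m$, with $m/N\to\lambda$ and score function $J$, they obtained under conditions of the type of Chernoff and Savage (1958) the asymptotic variance

$$\frac{A^2}{\lambda(1-\lambda)B^2},\qquad A^2=\int_0^1J^2-\Big(\int_0^1J\Big)^2,\qquad B=\int J'(F)f^2\,dx. \tag{1.1}$$

This formula has since been established for monotone square integrable scores when $F$ has finite Fisher information (Jurečková (1971), Jaeckel (1972)), and for bounded scores when the density $f$ is uniformly continuous (Koul (2002)). For the Wilcoxon scores a square integrable density suffices; see Olshen (1967). Rates of convergence for rank statistics were given by Hušková (1977, 1979), Bergström and Puri (1977) and Friedrich (1989), and expansions for smooth densities by Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978). For the Wilcoxon estimate, Fan, Lou and Yu (2022) bound the error of the normal approximation by $CN^{-1/2}\log N$. They allow the two samples to differ in shape, but their $C$ depends on smoothness bounds for the distributions.

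The present paper assumes of $F$ only that it is continuous. In Sections 2–5 we consider scores whose spacings satisfy a condition that holds for the expected order statistics of every log-concave density. We show that the distribution of the estimate and the power of the test are both given by the normal distribution function evaluated at the standardized expectation of the statistic. The error bound holds for all sample sizes and *does not depend on $F$* (Theorem 1). It is of order $\min(m,n)^{-1/2}$ for the Wilcoxon scores and $(\log N/\min(m,n))^{1/2}$ for the normal scores. In Section 6 the latter order is shown to be exact when $m=n$ (Theorem 2).

Sections 7–9 concern two samples with $0<\lambda<1$, and nondecreasing, absolutely continuous $J$ whose associated distribution satisfies a condition slightly stronger than finite variance. Section 7 identifies the limiting behaviour of the estimate (Theorem 3); this step is close to results of Hájek (1968) and Hoeffding (1973). In Section 8 we prove that *(1.1) is valid for every continuous $F$ if and only if $J'$ satisfies a weak reverse Hölder inequality* (Theorem 4). The normal scores satisfy it, while some infinitely differentiable score functions do not. Finally, Section 9 shows that estimates and tests have the same relative efficiency, measured by sample sizes, for every continuous $F$, even when the estimates are not asymptotically normal (Theorem 5).

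The one-sample problem is not treated.

**2. Estimates based on linear rank statistics.** Let $Z_1,\dots,Z_N$ be independent with continuous distribution $F$. We observe $Z_i+\Delta c_i$, where the known constants $c_i\in[0,1]$ are not all equal. The two-sample problem is the case in which $m$ of the $c_i$ are $0$ (the $X$'s) and $n$ are $1$ (the $Y$'s). General $c_i$ cause no extra work in Sections 2–5.

Let $a_1\le\dots\le a_N$ be scores with $\omega=a_N-a_1>0$, and put $b_k=a_{k+1}-a_k$. With $R_i(t)$ the rank of $Z_i+tc_i$, let

$$S(t)=\sum_i(c_i-\bar c)\,a_{R_i(t)}. \tag{2.1}$$

The statistic for testing $\Delta=0$ is $S(\Delta)$. We have $ES(0)=0$, and we write

$$\sigma^2=\operatorname{Var}S(0)=\frac{\sum(c_i-\bar c)^2\sum(a_k-\bar a)^2}{N-1},\qquad e(t)=\frac{ES(t)}{\sigma},\qquad \eta=\frac{\omega}{\sigma}.$$

Regard $Z_i+tc_i$ as a line in $t$. For a pair $p=(i,j)$ with $c_i>c_j$, let $t_p$ be the time at which the two lines cross, and $k_p-1$ the number of lines below the crossing point. Almost surely the $t_p$ are distinct and differ from any given $t$. At time $t_p$ the ranks $k_p$ and $k_p+1$ are exchanged. Hence $S$ is nondecreasing and, for $t>0$,

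$$W=S(t)-S(0)=\sum_p(c_i-c_j)\,b_{k_p}\,1\{0<t_p<t\}. \tag{2.2}$$

Representations of this kind are used by Bauer (1972) and Jaeckel (1972). Negative $t$ are reduced to positive $t$ on replacing $c_i$ by $1-c_i$, which changes the sign of $S$.

The estimate $\hat\Delta$ is the average of $\sup\{\delta:S(\Delta-\delta)>0\}$ and $\inf\{\delta:S(\Delta-\delta)<0\}$. For two samples and a symmetric null distribution, this is the estimate of Hodges and Lehmann. As in their Lemma 4, since $S$ is monotone and almost surely constant near $t$,

$$P\{S(t)>0\}\le P\{\hat\Delta>\Delta-t\}\le P\{S(t)\ge0\}. \tag{2.3}$$

A superscript $l$ will indicate that $Z_l$ has been replaced by an independent copy. The second part of the following lemma is a form of the variance inequality of Hájek (1968).

LEMMA 1. *For $S=S(t)$ we have $|S-S^l|\le|a_{R_l}-a_{R_l^l}|\le\omega$. For every constant $a$, $\operatorname{Var}S\le\sum(a_k-a)^2$.*

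PROOF. Moving the $l$th observation from rank $k$ to rank $k+1$ changes $S$ by at most $b_k$ in absolute value. This gives the first assertion. Given the other observations, $R_l$ and $R_l^l$ are independent and identically distributed. The Efron–Stein inequality therefore gives

$$\operatorname{Var}S\le\tfrac12\sum_lE(S-S^l)^2\le\sum_lE(a_{R_l}-a)^2=\sum_k(a_k-a)^2.$$

**3. A class of scores.** The finite-sample results require that for some $L$

(C1) $\quad\min(k,N-1-k)\,|b_{k+1}-b_k|\le L\min(b_k,b_{k+1})$ for $1\le k\le N-2$.

The scores of main interest are $a_k=EJ(U_{(k)})$, where $U_{(1)}<\dots<U_{(N)}$ is an ordered uniform sample and $J=\Psi^{-1}$ is a quantile function. If $J$ is locally absolutely continuous with derivative $w$, then

$$b_k=\int_0^1\binom Nk u^k(1-u)^{N-k}w(u)\,du. \tag{3.1}$$

The next lemma rests on the familiar monotonicity of normalized spacings; compare Barlow and Proschan (1966).

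LEMMA 2. *If $\Psi$ has a log-concave density, then $uw(u)$ and $kb_k$ are nondecreasing, $(1-u)w(u)$ and $(N-k)b_k$ are nonincreasing, and* (C1) *holds with $L=1$.*

PROOF. The function $1/w=\Psi'(J)$ is positive and concave on $(0,1)$, which gives the assertions about $w$. By (3.1),

$$kb_k=E[U_{(k)}w(U_{(k)})],\qquad (N-k)b_k=E[(1-U_{(k+1)})w(U_{(k+1)})]. \tag{3.2}$$

This gives the monotonicity of the two sequences, which may be written as $k(b_k-b_{k+1})\le b_{k+1}$ and $(N-1-k)(b_{k+1}-b_k)\le b_k$. These imply (C1).

The Wilcoxon, normal, logistic and exponential scores are thus all included. In the next two sections $C$ denotes constants depending only on $L$.

**4. The variance under alternatives.** We first show that a shift can change the variance of $S$ only in proportion to the change in its mean. The argument is of the self-bounding type; see Boucheron, Lugosi and Massart (2013).

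LEMMA 3. *Under* (C1), *both $\operatorname{Var}[S(t)-S(0)]$ and $|\operatorname{Var}S(t)-\sigma^2|$ are at most $8(1+L)\,\omega\,|ES(t)|$.*

PROOF. We may take $t>0$, so that $EW=ES(t)\ge 0$. We claim that

$$\sum_lE|W-W^l|\le4(1+L)EW. \tag{4.1}$$

The terms of (2.2) are nonnegative, and each pair has two members. The pairs containing $l$ therefore contribute at most $4EW$ in all to the left side.

Now let $l\notin p$, and condition on everything except $Z_l$. This fixes $t_p$. Let $k-1$ be the number of lines other than $l$ below the crossing point, and let $\pi$ be the conditional probability that line $l$ is below it. Then $k_p=k+1$ with probability $\pi$, and $k_p=k$ otherwise. The conditional expectation of $|b_{k_p}-b_{k_p^l}|$ is $2\pi(1-\pi)|b_{k+1}-b_k|$. By (C1) this is at most

$$2L\Big[\frac{\pi b_{k+1}}{k}+\frac{(1-\pi)b_k}{N-1-k}\Big],$$

which is the conditional expectation of

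$$2L\,b_{k_p}\Big[\frac{1\{l\text{ below}\}}{k_p-1}+\frac{1\{l\text{ above}\}}{N-1-k_p}\Big],$$

with $0/0=0$. There are $k_p-1$ lines below the crossing point and $N-1-k_p$ above it. The sum of the last expression over $l$ is thus at most $4Lb_{k_p}$. Summation over $p$ proves (4.1).

The martingale differences of a statistic $T$ are $E(T-T^l\mid Z_1,\dots,Z_l)$. For $T=S(t)\pm S(0)$ they are bounded by $2\omega$, by Lemma 1. Hence

$$|\operatorname{Cov}(S(t)\pm S(0),W)|\le2\omega\sum_lE|W-W^l|.$$

These two covariances are $\operatorname{Var}S(t)-\sigma^2$ and $\operatorname{Var}W$, and the lemma follows.

**5. Normal approximation for finite samples.** Fix $t$ and write $S=S(t)$. Let $\nabla_iT=T-E(T\mid Z_j,\ j\ne i)$. In the manner of van Zwet (1984) and Friedrich (1989), we measure the nonlinearity of $S$ by

$$Q=\sum_{i\ne j}E(\nabla_i\nabla_jS)^2.$$

LEMMA 4. *Under* (C1), *$Q\le C\omega\max_k[\min(k,N-k)\,b_k]\le C\omega^2$.*

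PROOF. Fix $i\neq j$. Let $\gamma_1,\dots,\gamma_{N-2}$ be the constants $c$ of the other observations, taken in the order of these observations at time $t$. Let $p$ and $q$ of them lie below the $i$th and the $j$th respectively. Put $\alpha_r=1\{p<r\}$, $\beta_r=1\{q<r\}$ and $\delta_r=b_{r+1}-b_r$. The $r$th of the other observations has score $a_r+(\alpha_r+\beta_r)b_r+\alpha_r\beta_r\delta_r$. Apart from terms that do not involve both $Z_i$ and $Z_j$, the statistic $S$ therefore equals

$$\sum_r\gamma_r\delta_r\alpha_r\beta_r+c_ib_{p+1}1\{j\text{ below }i\}+c_jb_{q+1}1\{i\text{ below }j\}.$$

For $r>(N-1)/2$ replace $\alpha_r\beta_r$ by $(1-\alpha_r)(1-\beta_r)$. If $p+1>N/2$, replace $1\{j\text{ below }i\}$ by $-1\{j\text{ above }i\}$, and treat the last term likewise. Call the result $\Gamma_{ij}$. These changes again add only terms that do not involve both $Z_i$ and $Z_j$. Since $\nabla_i\nabla_j$ is an orthogonal projection annihilating such terms, $E(\nabla_i\nabla_jS)^2\le E\Gamma_{ij}^2$.

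Define

$$G(k)=1\{k\le N/2\}\Big(b_k+L\sum_{k\le r\le N/2}\frac{b_r}{r}\Big),\qquad \tilde G(k)=1\{k>N/2\}\Big(b_k+L\sum_{N/2<r\le k}\frac{b_r}{N-r}\Big).$$

We have $\max(p,q)=\max(R_i,R_j)-2$ and $\min(p,q)=\min(R_i,R_j)-1$. Hence (C1) gives

$$|\Gamma_{ij}|\le G(\max(R_i,R_j)-1)+\tilde G(\min(R_i,R_j)).$$

There are $2k$ ordered pairs with larger rank $k+1$, and $2(N-k)$ with smaller rank $k$. Thus $Q\le4\sum kG(k)^2+4\sum(N-k)\tilde G(k)^2$. By the Schwarz inequality,

$$k\Big(\sum_{k\le r\le N/2}b_r/r\Big)^2\le2\sum_{k\le r\le N/2}b_r^2.$$

Summing this and its mirror image over $k$, we find $Q\le C\sum\min(k,N-k)b_k^2$. As $\sum b_k=\omega$, the first inequality follows. For the second, if $k\le N/2$, then

$$kb_k=\sum_{r\le k}b_r+\sum_{r<k}r\delta_r\le(1+L)\omega,$$

and the case $k>N/2$ is symmetric.

We shall use the following consequence of Theorem 2.1 of Chen and Shao (2007). Let $T=\sum h_i(Z_i)+V$, where $Eh_i=0$ and $\sum Eh_i^2=1$, and let $V_i$ be any function of the $Z_j$ with $j\ne i$. Then

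$$\sup_z|P\{T\le z\}-\Phi(z)|\le6.1\sum E|h_i|^3+E\Big|V\sum h_i\Big|+\sum E|h_i(V-V_i)|.$$

Put $g_i=E(S\mid Z_i)-ES$, $\tau^2=\sum Eg_i^2$ and $\rho=S-ES-\sum g_i$. In the Hoeffding decomposition of $S$, the variance of a component of order $r\ge2$ is counted once in $E\rho^2$, $r$ times in $\sum E(\nabla_i\rho)^2$, and $r(r-1)$ times in $Q$. Both of the former quantities are therefore at most $Q$. Taking $V=\rho/\tau$ and $V-V_i=\nabla_iV$, we obtain for $\tau>0$

$$\sup_z|P\{S-ES\le\tau z\}-\Phi(z)|\le\frac{6.1\sum E|g_i|^3}{\tau^3}+\frac{2Q^{1/2}}{\tau}. \tag{5.1}$$

In all cases $0\le\operatorname{Var}S-\tau^2\le Q$.

THEOREM 1. *Suppose that the scores satisfy* (C1). *There is a constant $C$, depending only on $L$, such that for every $N$, every continuous $F$, and all $t$ and $x$,*

$$|P\{S(t)\le\sigma x\}-\Phi(x-e(t))|\le C(1+|x|)\,\eta \tag{5.2}$$

*and*

$$|P\{\hat\Delta>\Delta-t\}-\Phi(e(t))|\le C\eta. \tag{5.3}$$

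PROOF. Write $e=e(t)$. By Lemmas 3 and 4,

$$|\tau^2/\sigma^2-1|\le C_1(\eta|e|+\eta^2),$$

where we may take $C_1\ge1$. We may also assume $\eta(1+|x|)\le1/(8C_1)$, since (5.2) is otherwise trivial.

Suppose first that $\eta|e|\le1/(4C_1)$. Then $\frac12\le\tau^2/\sigma^2\le\frac32$. Since $|g_i|\le\omega$, the right side of (5.1) is at most $C\eta$. With $y=x-e$, the probability in (5.2) is thus within $C\eta$ of $\Phi(y\sigma/\tau)$. Moreover

$$|\Phi(y\sigma/\tau)-\Phi(y)|\le C(\eta|e|+\eta^2)\,|y|\exp(-y^2/3).$$

As $|e|\le|x|+|y|$, this proves (5.2).

Suppose next that $\eta|e|>1/(4C_1)$. Then $|x|\le|e|/2$. By Lemma 3 and Chebyshev's inequality, both terms on the left of (5.2) are within $C(1+\eta|e|)/e^2\le C\eta^2$ of the same number, $0$ or $1$.

By continuity in $x$, (5.2) also holds for $P\{S(t)<\sigma x\}$. Then (5.3) follows from (2.3).

For the two-sample Wilcoxon scores, $\eta^2\le12N/(mn)$ and $ES(t)=mnP\{0<Z_1-Z_2<t\}$ for $t>0$. This case can also be reached through the theory of $U$-statistics. For the normal scores, $\omega\le2(2\log N)^{1/2}$, and $\sigma^2$ exceeds a fixed multiple of $mn/N$. Their estimate therefore satisfies, with an absolute constant $C$,

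$$\sup_F\sup_t|P\{\hat\Delta>\Delta-t\}-\Phi(e(t))|\le C\Big(\frac{\log N}{\min(m,n)}\Big)^{1/2}. \tag{5.4}$$

**6. Sharpness for the normal scores.** The logarithm in (5.4) cannot be removed. In the two-sample problem let $M_k$ be the number of $X$'s among the $k$ smallest observations. Summation by parts gives

$$S=\sum_kb_k\,(M_k-km/N). \tag{6.1}$$

THEOREM 2. *Consider the normal scores with $m=n$. There is a $c_0>0$ such that for every sufficiently large even $N$ there are an absolutely continuous $F$ and a shift $t$ with*

$$|P\{\hat\Delta>\Delta-t\}-\Phi(e(t))|\ge c_0(\log N/N)^{1/2}.$$

*Further, for this $F$ and $t$ and for every real $e'$,*

$$\max_{x=0,1}|P\{S(t)\le\sigma x\}-\Phi(x-e')|\ge c_0(\log N/N)^{1/2}.$$

PROOF. Put $\ell=(\log N)^{1/2}$, $\nu=\ell N^{1/2}$ and $t=1$. Let $F$ spread mass $\nu/N$ uniformly over $(0,1)$, and the rest uniformly over $(2,2+\Lambda)$. Before the shift, let $K_1$ of the $X$'s and $K_2$ of the $Y$'s lie in $(0,1)$, and put $K=K_1+K_2$. The shift carries these $Y$'s past these $X$'s.

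If $\Lambda$ is large enough, then except with probability $O(N^{-10})$ there are no other crossings and $|K_i-\nu/2|\le\nu^{2/3}$ for $i=1,2$. Since $|S|\le N\omega$, the exceptional event contributes $o(1)$ to all first and second moments. In computing these we may therefore take

$$W=\sum_{k\le K}b_k[\min(k,K_1)-M_k],$$

with $M_k$ evaluated before the shift, and disregard the exceptional $K_1,K_2$. The asymptotic relations below are uniform in the remaining values.

(i) *The scores.* We have $uw(u)\sim(2\log(1/u))^{-1/2}$ as $u\to0$, and $uw(u)\le C/(1-u)$. For $\epsilon\nu\le k\le2\nu$, with $\epsilon>0$ fixed, $U_{(k)}$ lies in $[k/2N,2k/N]$ apart from an exponentially small probability. Hence $a_k\sim-\ell$ and, by (3.2), $kb_k\sim1/\ell$. By Lemma 2, $kb_k\le(1+o(1))/\ell$ for all $k\le2\nu$.

The same lemma, (3.2) and the symmetry of the scores show that $\min(k,N-k)b_k\le(N/2)b_{N/2}=O(1)$. Hence $Q=O(\ell)$ by Lemma 4. Lemma 1 gives $\sum E|g_i|^3\le8\sum|a_k|^3=O(N)$. Finally $\sigma^2\sim N/4$.

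(ii) *The mean.* The conditional expectation of $W$ given $K_1,K_2$ is

$$\bar W(K_1,K_2)=\sum_{k\le K}b_k\big[\min(k,K_1)-kK_1/K\big]\sim K_1(\log2)/\ell.$$

It follows that $e(t)\to\log2$.

(iii) *The variance of $W$.* Let $k_0=\lfloor2\nu\rfloor$. Outside the exceptional event, $W$ is unchanged if $a_k$ is replaced by $\min(a_k,a_{k_0})$. By (i), $a_{k_0}-a_k=O(\ell^{-1}(1+\log(k_0/k)))$ for $k\le k_0$. Lemma 1, applied to these scores at the shifts $0$ and $t$, gives $\operatorname{Var}W=O(\nu/\ell^2)=o(\nu)$.

(iv) *The covariance.* Given $K_1,K_2$, the arrangements of the labels $X,Y$ in the two intervals are independent, and $S(0)+W$ depends only on the second. The conditional covariance of $S(0)$ and $W$ is therefore nonpositive. Also

$$E(S(0)\mid K_1,K_2)=-\tfrac12(K_2-K_1)\gamma_K,$$

where $\gamma_K\sim\ell$ is the average of the $N-K$ highest scores minus that of the $K$ lowest. Since $K_1$ and $K_2$ are exchangeable,

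$$\operatorname{Cov}(S(0),W)\le-\tfrac14E\big\{\gamma_K(K_2-K_1)[\bar W(K_1,K_2)-\bar W(K_2,K_1)]\big\}+o(1).$$

For $K_1<K_2$, the difference in square brackets is

$$(K_2-K_1)\sum_{k\le K}b_k\,(k/K-\theta_k),$$

where $\theta_k=0$ for $k\le K_1$, $\theta_k=1$ for $k\ge K_2$, and $0\le\theta_k\le1$ in between. By (i), the sum is $(1-\log2+o(1))/\ell$. As $E(K_2-K_1)^2\sim\nu$, we obtain from this and (iii)

$$\operatorname{Var}S(t)\le\sigma^2-\tfrac12(1-\log2-o(1))\nu.$$

Lemma 3 and (ii) show on the other hand that $\operatorname{Var}S(t)=\sigma^2+O(\nu)$. Thus $\sigma/\tau-1$ is positive and of exact order $\nu/N=\ell N^{-1/2}$. By (i), the right side of (5.1) is of the smaller order $\ell^{1/2}N^{-1/2}$. Hence, uniformly in $x$,

$$P\{S(t)\le\sigma x\}=\Phi\big((x-e(t))\sigma/\tau\big)+o(\ell N^{-1/2}),$$

and the same holds with strict inequality. The first assertion follows from (ii) and (2.3) with $x=0$. For the second, apply $\Phi^{-1}$ to the probabilities at $x=0$ and $x=1$. The results differ by $\sigma/\tau+o(\ell N^{-1/2})$, whereas for $\Phi(x-e')$ they differ by $1$.

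**7. Asymptotic distribution.** From now on we consider two samples, with sizes defined for each $N\ge2$ and $m/N\to\lambda\in(0,1)$. The scores are $a_k=EJ(U_{(k)})$. In place of (C1) we assume that

(C2) $J$ is nonconstant, nondecreasing and locally absolutely continuous on $(0,1)$, and $w=J'$ satisfies
$$\|w\|=\int_0^1[u(1-u)]^{1/2}|w(u)|\,du<\infty.$$

The integrability condition is that of Hoeffding (1973). It implies $A<\infty$, and it follows from the growth conditions of Chernoff and Savage.

Let $H(x)=\lambda F(x)+(1-\lambda)F(x-t)$. For $0<u<1$ put $d_t(u)=F(x)-F(x-t)$, where $x$ is any solution of $H(x)=u$; the choice of $x$ is immaterial. Define

$$D(t)=D_\lambda(t)=\int_0^1d_t(u)w(u)\,du. \tag{7.1}$$

Then $D_\lambda(-t)=-D_{1-\lambda}(t)$. Let $\kappa=\min(\lambda,1-\lambda)$. Let $\xi$ be the quantile function of $F$, and $s=\xi'$ its derivative, which exists and is finite almost everywhere.

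LEMMA 5. *Let $t>0$.*

(i) *$d_t(u)$ is the largest $d$ such that $[u-\lambda d,\,u+(1-\lambda)d]\subset[F(x-t),F(x)]$ for some $x$. The integral of $s$ over this largest interval is at most $t$.*

(ii) *$|d_t(u)-d_t(v)|\le|u-v|/\kappa$.*

(iii) *As $t\downarrow0$, $t/d_t(u)\to s(u)$ wherever $\xi$ has a finite derivative.*

PROOF. If $H(x)=u$ and $d=d_t(u)$, the two intervals in (i) coincide. Changing $x$ moves both ends of the second interval in the same direction, so no larger $d$ is possible. In the interior of this interval $\xi$ takes values in $[x-t,x]$, which bounds the integral of $s$.

Part (ii) holds because an increment of $H$ is at least $\kappa$ times the sum of the increments of $F(x)$ and $F(x-t)$.

For (iii), note that $d_t(u)\to0$ by uniform continuity of $F$. The difference $\xi(u+(1-\lambda)d)-\xi(u-\lambda d)$ is at most $t$ for $d<d_t(u)$, and at least $t$ for $d>d_t(u)$. As $d\to0$ it equals $d\,(s(u)+o(1))$, and (iii) follows.

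By this lemma $D$ is nondecreasing and vanishes only at $0$. Since $|d_t(u)|\le\min(u,1-u)/\kappa$, it is finite and tends to $0$ with $t$. Part (i) also gives, for $t>0$,

$$D_{\lambda'}(t)\ge\min\Big(\frac{\lambda}{\lambda'},\frac{1-\lambda}{1-\lambda'}\Big)D_\lambda(t).$$

Hence $D_{\lambda'}(t)/D_\lambda(t)\to1$ as $\lambda'\to\lambda$, uniformly in $t\ne0$.

The next lemma is in the spirit of Hájek (1968) and Hoeffding (1973). We give a direct proof.

LEMMA 6. *Assume* (C2) *and let $F$ be continuous. If $N\to\infty$ and $t\to0$ in any manner, then*

$$E\big|S(t)-S(0)-(mn/N)D_{m/N}(t)\big|=o(N^{1/2}).$$

PROOF. In this proof $H$, $d_t$ and $D$ are formed with $m/N$ in place of $\lambda$. Both $S$ and $D$ are linear in $w$. Put $\phi(k)=M_k-km/N$. By (3.1) and (6.1), $S(t)$ is the integral, with respect to $w(u)\,du$, of the average of $\phi(T)$ over an independent binomial $(N,u)$ variable $T$.

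Let $H(x)=u$, and let $T'$ be the number of observations not exceeding $x$. Then $T'$ has mean $Nu$ and variance at most $Nu(1-u)$. The variable $\phi(T')$ is $n/N$ times the number of $X$'s not exceeding $x$, minus $m/N$ times the number of such $Y$'s. It has mean $(mn/N)d_t(u)$ and variance at most $Nu(1-u)$. Since $|\phi(T)-\phi(T')|\le|T-T'|$, we obtain for $w$ of either sign, and for all $t$ including $0$,

$$E|S(t)-(mn/N)D(t)|\le3N^{1/2}\|w\|. \tag{7.2}$$

It is therefore enough to treat functions $w$ that are positive and continuously differentiable on $[0,1]$, since these approximate every admissible $w$ in norm. For such $w$, (3.1) shows that $(N+1)b_k$ is the expectation of $w$ at the $(k+1)$st of $N+1$ uniform order statistics. Thus $b_k\ge\min w/(N+1)$ and $|b_{k+1}-b_k|\le\max|w'|/(N+1)^2$. Hence (C1) holds with a fixed $L$, and $\omega$ is bounded.

Further, $a_k=J(k/N)+O(1/N)$. Given that an observation equals $x$, its rank divided by $N$ has mean $H(x)+O(1/N)$ and variance at most $1/N$. Taylor's formula and an integration by parts give

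$$ES(t)=\frac{mn}{N}\int J(H(x))\,d[F(x-t)-F(x)]+O(1)=\frac{mn}{N}D(t)+O(1).$$

This is $o(N)$, so that $\operatorname{Var}[S(t)-S(0)]=o(N)$ by Lemma 3. The lemma follows.

THEOREM 3. *Assume* (C2), *let $F$ be continuous, and put $\bar e_N(t)=[N\lambda(1-\lambda)]^{1/2}D(t)/A$.*

(i) *If $N\to\infty$, $t\to0$ and $x_N\to x$, then $P\{S(t)\le\sigma x_N\}-\Phi(x-\bar e_N(t))\to0$. The same holds with strict inequality.*

(ii) *$\sup_t|P\{\hat\Delta>\Delta-t\}-\Phi(\bar e_N(t))|\to0$.*

(iii) *For $0<B_0\le\infty$, $N^{1/2}(\hat\Delta-\Delta)$ tends in law to the normal distribution with mean $0$ and variance $A^2/[\lambda(1-\lambda)B_0^2]$ if and only if $D(t)/t\to B_0$ as $t\to0$. Variance $0$ means convergence to $0$ in probability.*

PROOF. For nonconstant square integrable $J$, $S(0)/\sigma$ is asymptotically standard normal and $\sigma^2\sim N\lambda(1-\lambda)A^2$ (Hájek and Šidák (1967), Chapter V). By Lemma 6,

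$$S(t)/\sigma=S(0)/\sigma+(1+o(1))\,\bar e_N(t)+o_P(1),$$

which gives (i).

Choose $\delta_N\downarrow0$ so slowly that $\bar e_N(\pm\delta_N)\to\pm\infty$. Then (ii) follows from (i) and (2.3) for $|t|\le\delta_N$, and by monotonicity for the other $t$.

By (ii), the convergence in law in (iii) is equivalent to $N^{1/2}D(xN^{-1/2})\to B_0x$ for every $x\ne0$. Since $D$ is monotone, this is equivalent to $D(t)/t\to B_0$.

**8. Asymptotic normality.** For any continuous $F$ define

$$B=\int_0^1\frac{w(u)}{s(u)}\,du\in(0,\infty], \tag{8.1}$$

where the integrand is $0$ wherever $w=0$. If $F$ has a density, this is the $B$ of (1.1). For an interval $I$, let $|I|$ be its length and $2I$ the concentric interval of twice that length. Consider the condition

(C3) there is a $C_0$ such that for every closed interval $I$ with $2I\subset(0,1)$,
$$|I|\int_Iw\le C_0\Big(\int_{2I}w^{1/2}\Big)^2.$$

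This is a weak reverse Hölder inequality for $w^{1/2}$. Such conditions are familiar in harmonic analysis; see Sawyer (1982). For the connection of reverse Hölder inequalities with harmonic means, which underlies the proof below, see Cruz-Uribe and Neugebauer (1995).

THEOREM 4. *Assume* (C2) *and $m/N\to\lambda\in(0,1)$. The following are equivalent.*

(a) *Condition* (C3) *holds.*

(b) *For every continuous $F$, $N^{1/2}(\hat\Delta-\Delta)$ tends in law to the normal distribution with mean $0$ and variance $A^2/[\lambda(1-\lambda)B^2]$.*

(c) *The convergence in* (b) *holds for every $F$ that has a density and for which $B<\infty$.*

PROOF. By Theorem 3(iii), the question is whether $D(t)/t\to B$. Clearly (b) implies (c).

*(a) implies (b).* Since $\lambda$ may be replaced by $1-\lambda$, it suffices to let $t\downarrow0$. Lemma 5(iii) and Fatou's lemma give $\liminf D(t)/t\ge B$. We may therefore assume that $g=w/s$ is integrable. Then $w=gs$ almost everywhere.

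Write $d=d_t$. Let $I(v)$ be the interval with center $v$ and length $\kappa d(v)/2$. By Lemma 5(i), $2I(v)\subset(0,1)$ and $\int_{2I(v)}s\le t$. For $h\ge0$, let $\mathcal M_th(v)$ be the average of $h$ over $2I(v)$, taken as $0$ if $d(v)=0$. If $u\in2I(v)$, Lemma 5(ii) gives $d(v)/2\le d(u)\le3d(v)/2$. Hence $|u-v|\le\kappa d(u)$ and $|2I(v)|^{-1}\le3/(2\kappa d(u))$. By Fubini's theorem,

$$\int_0^1\mathcal M_th\le3\int_0^1h. \tag{8.2}$$

Fix $0<\theta\le1/5$ and put

$$g_t(v)=\frac1{2\theta\kappa t}\int_0^1w(u)\,1\{|u-v|\le\theta\kappa d(u)\}\,du,\qquad\text{so that}\qquad\int_0^1g_t=\frac{D(t)}{t}.$$

Where the indicator is nonzero, Lemma 5(ii) gives $d(u)\le d(v)/(1-\theta)$, and so

$$|u-v|\le\theta\kappa d(v)/(1-\theta)\le\kappa d(v)/4. \tag{8.3}$$

Thus $u\in I(v)$. By (C3) and the Schwarz inequality,

$$g_t(v)\le\frac{C_0}{2\theta\kappa t\,|I(v)|}\int_{2I(v)}g\int_{2I(v)}s\le C_2\,\mathcal M_tg(v),\qquad C_2=\frac{C_0}{\theta\kappa}. \tag{8.4}$$

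We claim that $\limsup g_t(v)\le g(v)/(1-\theta)$ almost everywhere. If $s(v)>0$ and $v$ is a Lebesgue point of $w$, this follows from (8.3) and Lemma 5(iii). At almost every $v$ with $s(v)=0$ we have $g(v)=0$, and the claim follows from (8.4) and Lebesgue's differentiation theorem.

For $y>0$, (8.2) and (8.4) give

$$\int g_t\le\int\min(g_t,C_2y)+3C_2\int(g-y)^+.$$

Let $t\downarrow0$, applying Fatou's lemma to the bounded integrand. Then let $y\to\infty$, and finally $\theta\to0$. We obtain $\limsup D(t)/t\le B$.

*(c) implies (a).* If (C3) fails, there are intervals $I_k$ with $2I_k\subset(0,1)$ and

$$|I_k|\int_{I_k}w>4^kr_k^2,\qquad r_k=\int_{2I_k}w^{1/2}>0.$$

On $I_k$ we have $u(1-u)\ge|I_k|/4$. The left side is therefore bounded, and $r_k^2=O(4^{-k})$.

It follows that $|I_k|\to0$. Otherwise a subsequence would converge to a nondegenerate interval, and a fixed interval would eventually contain its members $I_k$ and lie in $2I_k$; this would bound $r_k$ away from zero. Passing to a subsequence, we may assume $|I_k|\le2^{-k}$.

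Define

$$s_k=2^kr_k\Big(w^{1/2}+\frac{r_k}{|2I_k|}\Big),\qquad\frac1{s(u)}=u(1-u)+\sum_k\frac{1\{u\in2I_k\}}{s_k(u)}.$$

Almost every $u$ lies in only finitely many $2I_k$. So $s$ is positive almost everywhere and locally bounded. Its indefinite integral is thus the quantile function of an absolutely continuous $F$. For this $F$,

$$B\le\int_0^1u(1-u)w(u)\,du+\sum_k2^{-k}<\infty.$$

On the other hand, $\int_{2I_k}s\le\int_{2I_k}s_k=2^{k+1}r_k^2$. Call this last number $t_k$; it tends to $0$. By Lemma 5(i), $d_{t_k}\ge|I_k|/2$ on $I_k$. Hence $D(t_k)/t_k>2^{k-2}$, and (c) fails. This completes the proof.

COROLLARY. *If $\Psi$ has a log-concave density, and in particular for the normal scores, statement* (b) *holds.*

PROOF. By Lemma 2, $w(u)\le C/[u(1-u)]$, which gives (C2). By the same lemma, $w$ varies by a factor of at most $3$ over any $I$ with $2I\subset(0,1)$. This gives (C3) with $C_0=3$.

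Smoothness of $J$ does not ensure (C3). Let $w$ be a sum of smooth nonnegative bumps, the $k$th ($k\ge2$) supported in an interval of length $8^{-k}$ centered at $\frac12+2^{-k}$. Their heights may be chosen so that $J$ is infinitely differentiable on $[0,1]$. Let $I$ have the same center as the $k$th bump and length $2^{-k-2}$. By the Schwarz inequality, (C3) would then require $C_0\ge2^{2k-2}$ for every $k$.

**9. Asymptotic efficiency.** When asymptotic normality fails, efficiency is best measured by sample sizes. Fix $0<\alpha<\beta<1$ and $\frac12<\gamma<1$, and write $z_\alpha=\Phi^{-1}(\alpha)$. For $t>0$, let $N_T(t)$ be the least $N$ from which onward the one-sided level $\alpha$ rank test has power at least $\beta$ against the shift $t$. Let $N_E(t)$ be the least $N$ from which onward $P\{\hat\Delta>\Delta-t\}\ge\gamma$.

THEOREM 5. *Assume* (C2) *and $m/N\to\lambda\in(0,1)$. For every continuous $F$, as $t\downarrow0$,*

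$$N_T(t)\sim\frac{(z_\beta-z_\alpha)^2A^2}{\lambda(1-\lambda)D(t)^2},\qquad N_E(t)\sim\frac{z_\gamma^2A^2}{\lambda(1-\lambda)D(t)^2}. \tag{9.1}$$

*Consequently, if $\tilde J$ is a second score function satisfying* (C2), *then for all such $\alpha,\beta,\gamma$*

$$\frac{N_E(t)}{\tilde N_E(t)}\sim\frac{N_T(t)}{\tilde N_T(t)}\sim\frac{\tilde D(t)^2/\tilde A^2}{D(t)^2/A^2}. \tag{9.2}$$

*If both score functions also satisfy* (C3), *and $B,\tilde B$ are not both infinite, these ratios tend to $(\tilde B/\tilde A)^2/(B/A)^2$.*

PROOF. The critical value of the test is $\sigma x_N$ with $x_N\to-z_\alpha$. By Theorem 3(i), its power is $\Phi(z_\alpha+\bar e_N(t))+o(1)$ whenever $N\to\infty$ and $t\to0$.

Let $N^*(t)$ be the right side of the first relation in (9.1); it tends to infinity. Fix $0<\epsilon<1$. For small $t$, the power exceeds $\beta$ for all $N\ge(1+\epsilon)N^*(t)$, and falls short of $\beta$ at $N=\lfloor(1-\epsilon)N^*(t)\rfloor$. This proves the first relation. The second follows in the same way from Theorem 3(ii), and (9.2) is then immediate. The last assertion holds because $D(t)/t\to B$ under (C3).

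Thus the relative efficiency of the estimates exists exactly when that of the tests does, and the two are then equal. If $F$ has finite variance $\sigma_F^2$, the central limit theorem gives (9.1) for the $t$-test and the difference of means, with $\sigma_F/t$ in place of $A/D(t)$. Under (C2) and (C3), the efficiency of the rank procedures relative to these is therefore $\sigma_F^2B^2/A^2$, with no further condition on $F$.

As an example outside the classical theory, let $F(x)=\frac12(1+\operatorname{sgn}(x)|x|^{1/4})$ on $[-1,1]$. For $J(u)=u$ we have $A^2=1/12$, and a change of scale gives

$$D(t)=\int[F(x)-F(x-t)]\,dF(x)\sim c_0\operatorname{sgn}(t)|t|^{1/2}$$

for some $c_0>0$. For the normal scores, the part of (7.1) outside any neighborhood of $u=\frac12$ is $O(|t|\log(1/|t|))$. Since $\tilde J'(\frac12)=(2\pi)^{1/2}$, it follows that $\tilde D(t)\sim(2\pi)^{1/2}D(t)$.

By Theorem 3(ii), for both estimates $N(\hat\Delta-\Delta)$ tends in law to a multiple of $V|V|$, with $V$ standard normal. By Theorem 5, the efficiency of the normal scores relative to the Wilcoxon scores is $\pi/6$, for tests and estimates alike. The reciprocal ratio of the variances of the two limit laws, however, is $(\pi/6)^2$. It is therefore the formulation by sample sizes, and not that by asymptotic variances, which extends to all continuous distributions.
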